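# Optimal Banded Mapping Matrices for Linear Least Squares Problems

Claude

*Autonomous unpublished manuscript*

The best convergence that the CR-LS(k) method can attain with a mapping matrix $B=DA^T$, $D$ banded, is determined for full-rank least squares problems whose normal matrix is block tridiagonal. In exact arithmetic the optimal convergence factor is given by the decay rate of the correlations in the variance matrix, whatever the condition number. For bounded block size, a diagonal $D$ loses against a block diagonal one at most a factor logarithmic in the condition number, and this loss can occur. In curve fitting on long grids, with bounded gaps between observations and a second difference penalty of weight $\alpha\ge1$, the usual diagonal scaling needs at least $\alpha$ steps to halve the worst-case error, while another diagonal scaling needs $O(\sqrt\alpha\log 2\alpha)$. The scalings are shown to exist; no cheap way of computing them is claimed.

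## 1. Introduction

Zhang and Oyanagi [1] proposed the CR-LS(k) method for minimizing $\|b-Ax\|$, where $A$ is a sparse $m\times n$ matrix. The method turns residuals into search directions by a mapping matrix, an idea later carried over to GMRES [2]. Their convergence conditions force this matrix to have the form

$$B=DA^T. \tag{1}$$

Their aim was to avoid the slow convergence caused by squaring the condition number of $A$, and they noted a trade-off between the cost of applying $B$ and the number of iterations. They tested $D=\mathrm{diag}(A^TA)^{-1}$, the Jacobi scaling, on a banded curve fitting problem, and left the choice of $D$ open.

The theory of optimal scaling suggests that little can be gained on such problems. Jacobi scaling minimizes the condition number up to a factor equal to the largest number of nonzeros in a row of $A^TA$ [3]. For a block tridiagonal matrix, block Jacobi scaling minimizes it exactly among block diagonal scalings [4]. Recent work computes scalings that minimize the condition number [5, 6], or the ratio of the arithmetic and geometric means of the eigenvalues, for which Jacobi scaling is again optimal [6]. Such measures are known to be imperfect guides to the convergence of conjugate gradients [7].

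In the present paper we optimize the number of iterations itself. For block tridiagonal $A^TA$ and exact arithmetic we prove the following.

- If any iteration using mapping matrices (1), with $D$ of a given block bandwidth, always reduces the error by a factor $\delta\le1/2$ in $t$ steps, then CR-LS(1) does so in $3t+2$ steps with one symmetric $D$ of that bandwidth. The optimal asymptotic factor is found exactly.
- For bounded block size, a diagonal $D$ needs $O(\ell_0\log(\kappa/\delta))$ steps. Here $\ell_0$ is the correlation length of $(A^TA)^{-1}$ and $\kappa$ is the condition number of $A^TA$. The term $\ell_0\log\kappa$ cannot be removed in general.
- In the curve fitting problem of [1] with every point observed, $2\times2$ blocks undo the squaring. On long grids, the optimal factor is the conjugate gradient factor with $\kappa$ replaced by $(1+\sqrt\kappa)/2$.

That sparsity limits the speed of an iteration is classical; see [8] and the recent experiments in [9]. Demko, Moss and Smith [10] used the same fact to deduce the decay of an inverse from fast polynomial approximation. Our main theorem is a converse: decay of the inverse implies equally fast convergence after a block diagonal scaling. The scaling makes the iteration imitate a substructuring method. The nearest precedent known to us is Reid's observation [11] that, for matrices with Property A, two conjugate gradient steps act as one step on a Schur complement.

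Section 2 defines the methods and the correlations. Section 3 gives matching lower and upper bounds. Section 4 treats diagonal $D$, and Section 5 treats curve fitting. Section 6 is the conclusion.

## 2. CR-LS(k) Methods for Banded Problems

Let $A$ be real and of full column rank. Put $H=A^TA$, $V=H^{-1}$ and $\kappa=\mathrm{cond}(H)$, and write $\|x\|_H^2=x^THx$ and $\|f\|_V^2=f^TVf$. Inequalities between symmetric matrices are in the positive semidefinite order. If $\bar x$ is the solution and $\bar r$ its residual, the error measured in [1] is $\|r_t-\bar r\|=\|x_t-\bar x\|_H$.

At step $i$, CR-LS(k) makes $Br_i$ $H$-orthogonal to the preceding $k$ directions and minimizes the residual along the result. For symmetric positive definite (SPD) $D$ and $k\ge1$, this is the preconditioned conjugate gradient method for the normal equations. The largest possible ratio $\|r_t-\bar r\|/\|r_0-\bar r\|$ is then equal to

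$$e_t(H,D)=\min_{\deg\varphi\le t,\ \varphi(0)=1}\ \max_{\lambda\in\mathrm{spec}(DH)}|\varphi(\lambda)|, \tag{2}$$

by a theorem of Greenbaum [12]. Multiplying polynomials shows that $e_{t+t'}\le e_te_{t'}$.

**Throughout, the unknowns are divided into consecutive blocks $1,\dots,q$ such that $H$ is block tridiagonal.** Blocks of size $w$ will do if the nonzeros of each row of $A$ lie within $w+1$ consecutive columns. A matrix has *bandwidth $h$* if its $(i,j)$ block vanishes for $|i-j|>h$.

Our lower bound applies to a wide class of methods. Put $\mathcal K_0=\{0\}$. Let $\mathcal K_{i+1}$ be spanned by $\mathcal K_i$ and all vectors $DA^T(b-Ax)$ with $x\in\mathcal K_i$ and $D$ of bandwidth $h$. A method is *$h$-local* if $x_t\in\mathcal K_t$ for all $t$. With $x_0=0$ and $D$ of bandwidth $h$, this includes CR-LS(k) for every $k$ and the GMRES methods of [2]. The matrix $D$ may be nonsymmetric and may change at every step.

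For $1\le\ell<q$ define

$$\rho_\ell=\max\frac{|f^TVg|}{\|f\|_V\|g\|_V}. \tag{3}$$

The maximum is over all $i$, all $f\ne0$ supported on the blocks $\le i$, and all $g\ne0$ supported on the blocks $\ge i+\ell$. For $\ell\ge q$ put $\rho_\ell=0$. The sequence $\rho_\ell$ is nonincreasing and less than 1. We call the least $\ell$ with $\rho_\ell\le1/2$ the *correlation length* $\ell_0$.

Since $V$ is the variance matrix of $\bar x$, the number $\rho_\ell$ is the maximal correlation [13] between estimates at distance $\ell$. The next lemma expresses the familiar Markov property of such a variance matrix.

**Lemma 1.**

a) For $\ell<q$, the maximum in (3) is attained with $f$ and $g$ supported on single blocks $i$ and $i+\ell$.

b) $\rho_{\ell+\ell'}\le\rho_\ell\rho_{\ell'}$.

c) Let $V^{(\ell)}$ be the principal submatrix of $V$ on the blocks $\ell,2\ell,\dots$, and let $Z$ be its block diagonal part. Then

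$$\gamma^{-1}Z\le V^{(\ell)}\le\gamma Z,\qquad \gamma=\frac{1+\rho_\ell}{1-\rho_\ell}. \tag{4}$$

**Proof**

We use the inner product $f^TVg$. Let $P_i^-$, $P_i^+$ and $P_i$ be the orthogonal projections onto the vectors supported on the blocks $\le i$, $\ge i$ and $=i$. Then $\rho_\ell=\max_i\|P_i^-P_{i+\ell}^+\|$.

If $P_i^-g=0$, then $Vg$ is supported on the blocks $>i$, so $g=H(Vg)$ is supported on the blocks $\ge i$. Hence $P_i^+(I-P_i^-)=I-P_i^-$. It follows that $P_i^+$ and $P_i^-$ commute, and their product is $P_i$. For $a\le i\le c$ we obtain

$$P_a^-P_c^+=P_a^-P_iP_c^+=(P_a^-P_i^+)(P_i^-P_c^+).$$

This gives b). The cases $i=a$ and $i=c$ give $P_a^-P_c^+=P_aP_c$, which is a). Multiplying by $P_a$ on the left and $P_c$ on the right also gives $P_aP_c=P_aP_iP_c$.

For c), form the orthogonal direct sum of the ranges of $P_\ell,P_{2\ell},\dots$, in which the squared norm of $f$ is $f^TZf$. Let $T$ have the blocks $P_{j\ell}P_{(j+1)\ell}$ on its superdiagonal and zeros elsewhere, so that $\|T\|\le\rho_\ell$. The last identity shows that $f^TV^{(\ell)}f=\langle f,\Gamma f\rangle$, where

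$$\Gamma=I+\sum_{j\ge1}\big(T^j+T^{*j}\big)=(I-T^*)^{-1}(I-T^*T)(I-T)^{-1}.$$

For $f=(I-T)y$, the Rayleigh quotient of $\Gamma$ is $(\|y\|^2-\|Ty\|^2)/\|y-Ty\|^2$. By the triangle inequality it lies in $[\gamma^{-1},\gamma]$. QED

## 3. Convergence Properties

We begin with the lower bound, which is the classical support argument expressed through (3).

**Theorem 1.**

For every $t\ge1$ and $h\ge0$ there is a vector $b$, with $\bar x\ne0$, for which every $h$-local method satisfies

$$\|r_t-\bar r\|\ge\rho_{(h+1)t}\,\|r_0-\bar r\|. \tag{5}$$

**Proof**

We may assume that $\ell=(h+1)t<q$. Let $i,f,g$ attain (3), and put $b=AVf$. Then $\bar x=Vf$ and $A^T(b-Ax)=f-Hx$. By induction, $\mathcal K_j$ is supported on the blocks $<i+(h+1)j$. Hence $g^Tx_t=0$, and

$$\rho_\ell\|f\|_V\|g\|_V=|g^T(\bar x-x_t)|\le\|g\|_V\|\bar x-x_t\|_H.$$

Since $\|f\|_V=\|\bar x\|_H$, this is (5). QED

The upper bound needs two auxiliary lemmas. The first solves a multiplicative inverse eigenvalue problem. For $1\times1$ blocks, results of this kind and their proof by Brouwer's theorem go back to Hadeler [14]. We include a proof of the form that we use.

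**Lemma 2.**

Let $G$ be symmetric with $I\le G\le\kappa I$, let it be partitioned into $d\times d$ blocks, and put $\tau=2\kappa$. There is a symmetric block diagonal $F$ such that $\kappa^{-1}I\le F\le\tau^{d-1}I$ and $\mathrm{spec}(FG)=\{1,\tau,\dots,\tau^{d-1}\}$.

**Proof**

Consider the compact convex set of symmetric matrices $Y=\mathrm{diag}(Y_1,\dots,Y_d)$ with $I\le Y\le\kappa I$. For each $j$, form $G^{(j)}$ by subtracting $\tau^{j-i}Y_i$ from the $i$-th diagonal block of $G$ for every $i\ne j$.

The principal submatrix of $G^{(j)}$ on the blocks $<j$ is at most $-\kappa I$, and that on the blocks $>j$ is at least $I/2$. The principal submatrix on all blocks other than $j$ is therefore nonsingular. So the Schur complement $\Phi_j(Y)$ of $G^{(j)}$ on block $j$ exists and is continuous in $Y$.

For fixed $x_j$, the number $x_j^T\Phi_j(Y)x_j$ is the value of $x^TG^{(j)}x$ at its saddle point, which is a maximum in $x_{<j}$ and a minimum in $x_{>j}$. Replacing $x_{<j}$ by zero at this point cannot increase the value, and gives at least $\|x_j\|^2$. Replacing $x_{>j}$ by zero instead cannot decrease it, and gives at most $\kappa\|x_j\|^2$. Thus $I\le\Phi_j(Y)\le\kappa I$.

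By Brouwer's theorem there is a $Y$ with $\Phi_j(Y)=Y_j$ for all $j$. Put $F=\mathrm{diag}(\tau^{i-1}Y_i^{-1})$. The Schur complement of $G-\tau^{j-1}F^{-1}$ on block $j$ is zero. Hence $\tau^{j-1}$ is an eigenvalue of $FG$ whose multiplicity is the size of block $j$. This accounts for all the eigenvalues. QED

The second lemma is a version of the known fact that the eigenvalues of a graded matrix are close to those of its Schur complements [15]. Divide the indices into *levels* $1,2,\dots$, some of which may be empty. Let $G_{\le j}$ be the principal submatrix of $G$ on the levels $\le j$, and let $S_j(G)$ be its Schur complement on level $j$. Let $\Sigma$ be diagonal with entries $\varepsilon^j$ on level $j$, where $0<\varepsilon\le1$. We say that $x$ is *within a factor $c$* of $y$ if $1/c\le x/y\le c$.

**Lemma 3.**

Let $F=\mathrm{diag}(F_j)$ be SPD and block diagonal with respect to the levels. Put $D=\Sigma F$ and $G=F^{1/2}HF^{1/2}$. Every eigenvalue of $DH$ is within a factor $1+\varepsilon\,\mathrm{cond}(G)$ of an eigenvalue of some $\varepsilon^jF_jS_j(H)$.

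**Proof**

The matrix $DH$ is similar to $\Sigma G$, and $F_jS_j(H)$ is similar to $S_j(G)$. Number eigenvalues in decreasing order. For an SPD matrix $X$, a positive diagonal matrix $\Theta$, an index set $J$ and $i\le|J|$, Weyl's inequality for $X^{1/2}\Theta X^{1/2}$ gives

$$0\le\lambda_i(\Theta X)-\lambda_i(\Theta_JX_J)\le\|X\|\max_{a\notin J}\Theta_{aa}, \tag{6}$$

where the subscript $J$ denotes a principal submatrix.

Let $\lambda=\lambda_i(\Sigma G)$. Take the least $j$ for which $G_{\le j}$ has order at least $i$, and put $\nu=\lambda_i(\Sigma_{\le j}G_{\le j})$. By (6),

$$\nu\le\lambda\le\nu+\varepsilon^{j+1}\|G\|.$$

By the choice of $j$, the position of $1/\nu$ among the eigenvalues of $(\Sigma_{\le j})^{-1}(G_{\le j})^{-1}$ is at most the size of level $j$. The block of $(G_{\le j})^{-1}$ on that level is $S_j(G)^{-1}$. Hence (6) gives an eigenvalue $\theta$ of $\varepsilon^jS_j(G)$ with

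$$1/\theta\le1/\nu\le1/\theta+\varepsilon^{1-j}\|G^{-1}\|.$$

Since $\varepsilon^j/\|G^{-1}\|\le\theta\le\varepsilon^j\|G\|$, the two displays prove the lemma. QED

From now on we scale $H$ so that $I\le H\le\kappa I$ whenever Lemma 2 is used. Principal submatrices and Schur complements of $H$ obey the same bounds. We put

$$\tau=2\kappa,\qquad \pi_d(x)=\prod_{s=0}^{d-1}(1-x/\tau^s).$$

We can now prove the main theorem. Its bound does not involve $\kappa$, $n$ or the block sizes.

**Theorem 2.**

For all integers $\ell,j\ge1$,

$$\inf_D\ e_{(j+1)\ell-1}(H,D)\le\frac{2\rho_\ell^{\,j}}{1+\rho_\ell^{\,2j}}, \tag{7}$$

where the infimum is over block diagonal SPD matrices $D$.

**Proof**

Put the blocks $\ell,2\ell,\dots$ on level 2 and all other blocks on level 1. Since $H$ is block tridiagonal, $S_1(H)$ is a direct sum of cells, each containing at most $\ell-1$ blocks. Applying Lemma 2 to every cell gives a block diagonal $F_1$ such that every eigenvalue of $F_1S_1(H)$ is a zero of $\pi_{\ell-1}$. On level 2 take $F_2=Z$. Since $S_2(H)=(V^{(\ell)})^{-1}$, (4) gives $\mathrm{spec}(F_2S_2(H))\subset[\gamma^{-1},\gamma]$.

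Let $C_j$ be the Chebyshev polynomial of degree $j$ for this interval, normalized by $C_j(0)=1$. If $\gamma=1$, take $C_j(x)=(1-x)^j$. Because $(\gamma-1)/(\gamma+1)=\rho_\ell$, the maximum of $|C_j|$ on the interval is the right-hand side of (7). Put $D=\Sigma F$ and

$$\varphi(\lambda)=\pi_{\ell-1}(\lambda/\varepsilon)^{j+1}\,C_j(\lambda/\varepsilon^2).$$

Then $\varphi(0)=1$ and $\deg\varphi=(j+1)\ell-1$.

Let $\varepsilon\to0$ and apply Lemma 3. At an eigenvalue belonging to level 1, the first factor of $\varphi$ is $O(\varepsilon^{j+1})$ and the second is $O(\varepsilon^{-j})$, so $\varphi\to0$. At an eigenvalue belonging to level 2, the first factor tends to 1, and $\lambda/\varepsilon^2$ is within $O(\varepsilon)$ of $[\gamma^{-1},\gamma]$. This proves (7). QED

For a family of problems, put $\bar\rho_\ell=\sup\rho_\ell$ over the family. By Lemma 1 b) and Fekete's lemma, the *decay rate*

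$$\rho_*=\lim_{\ell\to\infty}\bar\rho_\ell^{\,1/\ell}=\inf_\ell\bar\rho_\ell^{\,1/\ell}$$

exists. Theorems 1 and 2 then settle the trade-off between bandwidth and number of iterations.

**Corollary 1.**

a) Let $0<\delta\le1/2$. Suppose that, for a given $A$ and every $b$, some $h$-local method reduces the error by the factor $\delta$ in $t$ steps. Then $e_{3t+2}(H,D)\le\delta$ for some SPD matrix $D$ of bandwidth $h$.

b) Over a family with decay rate $\rho_*$, the supremum of the error ratio of any $h$-local method after $t$ steps is at least $\rho_*^{(h+1)t}$. Conversely, for each $\omega>\rho_*^{h+1}$ there is a constant $C$ such that every member of the family has an SPD matrix $D$ of bandwidth $h$ with $e_t(H,D)\le C\omega^t$ for all $t$.

**Proof**

Merge the blocks in consecutive groups of $h+1$. A block diagonal matrix for the new partition has bandwidth $h$ for the old one. The new correlations satisfy $\rho'_{\ell+1}\le\rho_{(h+1)\ell}$.

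In a), Theorem 1 gives $\rho'_{t+1}\le\delta$. Apply (7) to the new partition with $\ell=t+1$ and $j=2$. Its right-hand side is strictly less than $\delta$.

The first statement in b) follows from (5) and $\bar\rho_\ell\ge\rho_*^\ell$. For the second we may assume that $\omega<1$. With $t_0=(\ell+1)^2-1$, (7) gives $\inf_De_{t_0}\le2(\bar\rho_{(h+1)\ell})^\ell$. For large $\ell$ this is less than $\omega^{t_0}$. Fix such an $\ell$ and choose $D$ with $e_{t_0}\le\omega^{t_0}$. Then $e_t\le\omega^{t-t_0}$ for all $t$. QED

Thus a nonsymmetric $D$, a varying $D$ and a larger $k$ cannot improve the optimal convergence factor.

## 4. Choice of a Diagonal D

We now require $D$ to be diagonal, so that the method is the conjugate gradient method after a column scaling of $A$. We also estimate the range of the entries of $D$, which the limit $\varepsilon\to0$ left uncontrolled. Using more levels reduces this range at a small cost in steps.

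**Theorem 3.**

Let the blocks have size at most $w$, and let $0<\delta\le1/2$. Let $\ell=\beta^L$, with integers $\beta\ge2$ and $L\ge1$, satisfy $\rho_\ell\le\delta\tau^{-w^2}/4$. Put $d=w\beta$ and $\varepsilon=\delta^2\tau^{-4d^2}$. Then there is a positive diagonal $D$ such that

$$e_t(H,D)\le\delta\quad\text{for }t=2w(6w)^L\ell,\qquad \mathrm{cond}(D)\le\varepsilon^{-(L+1)}. \tag{8}$$

Moreover, one polynomial of degree at most $t$ with $\varphi(0)=1$ satisfies $|\varphi|\le\delta$ at every point within a factor $1+\varepsilon$ of an eigenvalue of $DH$.

**Proof**

Put block $i$ on level $j\le L$ if $\beta^{j-1}$ divides $i$ and $\beta^j$ does not. Put it on level $L+1$ if $\ell$ divides $i$.

For $j\le L$, the matrix $H_{\le j}$ splits into cells separated by the multiples of $\beta^j$. Hence $S_j(H)$ is a direct sum of matrices of order less than $d$. Lemma 2 with $1\times1$ blocks gives a diagonal $F_j$ such that the eigenvalues of $F_jS_j(H)$ are zeros of $\pi_d$.

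Applied to the blocks of $Z^{-1}$, the same lemma gives a diagonal $F_{L+1}$ such that the eigenvalues of $F_{L+1}Z^{-1}$ are zeros of $\pi_w$. By (4), the eigenvalues of $F_{L+1}S_{L+1}(H)$ are within a factor $\gamma$ of these zeros.

Put $D=\Sigma F$. Since $\mathrm{cond}(F)\le\kappa\tau^{d-1}$, the bound on $\mathrm{cond}(D)$ holds, and $\mathrm{cond}(G)\le\tau^{d+1}/4$ in Lemma 3. Define

$$\xi=\varepsilon\tau^{d+1},\qquad \xi'=\delta\tau^{-w(w-1)}.$$

We have $\varepsilon\le\xi/4$, $\xi\le\xi'/4$ and $\rho_\ell\le\xi'/8$. Therefore $(1+\xi/4)(1+\varepsilon)\le1+\xi$ and $\gamma(1+\xi)\le1+\xi'$. By Lemma 3, every $\lambda$ within a factor $1+\varepsilon$ of the spectrum belongs to a level $j$ in one of the following senses:

- $j\le L$, and $\lambda/\varepsilon^j$ is within a factor $1+\xi$ of a zero of $\pi_d$;
- $j=L+1$, and $\lambda/\varepsilon^j$ is within a factor $1+\xi'$ of a zero of $\pi_w$.

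Put $t_i=w(6d)^{L+1-i}$ for $i\le L+1$. For $i\le L$, the number $m_i=t_i/d$ is an integer and is at least 6. Define

$$\varphi(\lambda)=\pi_w(\lambda/\varepsilon^{L+1})\prod_{i=1}^L\pi_d(\lambda/\varepsilon^i)^{m_i}.$$

The factor of level $i$ has degree $t_i$, so $\deg\varphi\le2w(6d)^L=t$.

Let $\lambda$ belong to level $j$. Then $\lambda\le\varepsilon^j\tau^d\le\varepsilon^{j-1}$, so the factors of the levels $i<j$ lie in $[0,1]$. For the other factors we use $|1-x/\tau^s|\le\max(1,x)$ for $x\ge0$. If $j=L+1$, we obtain

$$|\varphi(\lambda)|\le\xi'\tau^{w(w-1)}=\delta.$$

If $j\le L$, then

$$|\pi_d(\lambda/\varepsilon^j)|\le\xi\tau^{d(d-1)}\le\varepsilon^{1/2},$$

and the factor of a level $i>j$ has modulus at most $\varepsilon^{-(i-j+1)t_i}$. Since $6d\ge12$,

$$\sum_{i>j}(i-j+1)t_i\le t_j\sum_{s\ge1}\frac{s+1}{(6d)^s}\le\frac{2.4\,t_j}{6d}=0.4\,m_j.$$

Hence $|\varphi(\lambda)|\le\varepsilon^{m_j/10}\le\varepsilon^{1/2}\le\delta$. QED

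**Corollary 2.**

Let the block size be at most a fixed $w$.

a) For $0<\delta\le1/2$, some positive diagonal $D$ gives $e_t\le\delta$ with $t=O(\ell_0\log(\kappa/\delta))$.

b) Fix $\nu>0$ and put $\ell_1=\ell_0\log_2(4\kappa)$. Some positive diagonal $D$ with $\log\mathrm{cond}(D)=O(\log\ell_1\cdot\log2\kappa)$ gives $e_t\le1/2$ with $t=O(\ell_1^{1+\nu})$. This bound persists under relative changes of size $(2\kappa)^{-C}$ in the eigenvalues, where $C$ depends only on $w$ and $\nu$.

**Proof**

By Lemma 1, $\rho_\ell\le2^{-\lfloor\ell/\ell_0\rfloor}$. Hence Theorem 3 applies whenever $\beta^L\ge\ell_0\lceil\log_2(4\tau^{w^2}/\delta)\rceil$. For a), take $L=1$ and the least admissible $\beta$. For b), take $\delta=1/2$, $\beta=\lceil(6w)^{1/\nu}\rceil$ and the least admissible $L$. Then $(6w)^L\le\ell^\nu$. QED

In b), the entries of $D$ may therefore be rounded to $O(\log2\kappa)$ significant bits.

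We next show that the logarithm of $\kappa$ in a) is needed. Theorem 1 applied to $H$ cannot detect it, so we apply that theorem to a shifted matrix which depends on $D$.

**Theorem 4.**

Let integers $q>\ell_0\ge1$ and a number $\kappa\ge9\ell_0^2$ be given. There is a block tridiagonal $H$ with $q$ blocks of size 2, correlation length $\ell_0$ and condition number $\kappa$ that has the following property. For every positive diagonal $D$, the inequality $e_t(H,D)\le1/2$ implies

$$t\ge\min\left\{q,\ \ell_0\log_2\frac{\sqrt\kappa}{27\ell_0^2}\right\}. \tag{9}$$

**Proof**

Put $z=2^{-1/\ell_0}$ and $\gamma=(1+z)/(1-z)\le3\ell_0$. The matrix $R=(z^{|i-j|})$ of order $q$ has a tridiagonal inverse, and $\gamma^{-1}I\le R\le\gamma I$ by Lemma 1. Put

$$\eta=\mathrm{cond}(R)/\kappa\le\gamma^2/\kappa\le1.$$

With $u=(1,1)^T/\sqrt2$ and $v=(1,-1)^T/\sqrt2$, define

$$H=R^{-1}\otimes(uu^T+\eta vv^T).$$

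Its condition number is $\kappa$, and $\rho_\ell=z^\ell$ for $\ell<q$ by Lemma 1 a).

Suppose that $t<q$ and $e_t(H,D)\le1/2$. Scale $D$ so that the least eigenvalue of $DH$ is 1, and put $W=D^{-1}$. Then $W\le H$. Testing this inequality with $v$ on a single block, and using that $W$ is diagonal, gives

$$W\le2\gamma\eta I. \tag{10}$$

Let $\varphi(\lambda)=\prod_i(1-\lambda/\theta_i)$ attain (2). Replacing each $\theta_i$ by $\max(1,|\theta_i|)$ does not increase $|\varphi|$ on $[1,\infty)$, so we may assume that all $\theta_i\ge1$. Then $1/2\ge\varphi(1)\ge1-\sum_i1/\theta_i$. Consequently $\varphi(-y)\ge1+y/2$ for every $y>0$.

The matrix $H_y=H+yW$ is SPD and block tridiagonal, and $DH_y=DH+yI$. The polynomial $\varphi(\lambda-y)/\varphi(-y)$ shows that $e_t(H_y,D)\le1/y$. By Theorem 1, the correlation $\rho_t$ of $H_y$ is at most $1/y$.

Put $X=H_y^{-1}$, so that $0\le V-X\le yVWV$. Let $f$ and $g$ equal $u$ on the blocks $1$ and $t+1$, respectively, and vanish elsewhere. Then $\|f\|_V=\|g\|_V=1$, and $\|Vf\|^2$ and $\|Vg\|^2$ are at most $\gamma$. By (10) and the Cauchy–Schwarz inequality for $V-X$,

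$$z^t=f^TXg+f^T(V-X)g\le1/y+2y\gamma^2\eta.$$

Taking $y=1/(\gamma\sqrt\eta)$ gives $z^t\le3\gamma\sqrt\eta\le27\ell_0^2/\sqrt\kappa$, which is (9). QED

On the same matrices, Theorem 2 shows that $2\times2$ blocks halve the error in $3\ell_0-1$ steps.

## 5. Results for Curve Fitting

The test problem of [1] has the coefficient matrix

$$A=\begin{bmatrix}E\\ \alpha\Delta\end{bmatrix}.$$

Here $\Delta$ is the $(n-2)\times n$ second difference matrix, and the rows of $E$ are distinct rows of the identity that select the fit points. We take $n$ even and use blocks of size 2. We write $D_{\mathrm J}=\mathrm{diag}(H)^{-1}$.

**Theorem 5.**

Let $\alpha\ge1$ and $n\ge4s$, and suppose that every $s$ consecutive points include a fit point.

a) For $0<\delta\le1/2$, some positive diagonal $D$ gives $e_t\le\delta$ with $t=O(\sqrt\alpha\log(\alpha/\delta))$. Some block diagonal SPD matrix $D$ does so with $t=O(\sqrt\alpha\log(1/\delta))$. The constants depend only on $s$.

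b) If $n$ is sufficiently large in terms of $\alpha$, then $e_t(H,D_{\mathrm J})\le1/2$ requires $t\ge\alpha$.

**Proof**

a) By Theorem 2 and Corollary 2, it suffices to show that $\kappa=O(\alpha^2)$ and $\ell_0=O(\sqrt\alpha)$.

Let $J$ consist of $4M$ consecutive points, where $M\ge s$. A subscript $J$ on a norm restricts it to the rows involving only these points, and $\nabla$ denotes the first difference. Let $y$ be the linear sequence that agrees with $x$ at the first two points of $J$. Summing second differences gives, on $J$,

$$|\nabla(x-y)|\le(4M)^{1/2}\|\Delta x\|_J,\qquad |x-y|\le(4M)^{3/2}\|\Delta x\|_J.$$

The first and last quarters of $J$ each contain at least $M/(2s)$ fit points, and hence a point at which $|x|\le(2s/M)^{1/2}\|Ex\|_J$. This bounds $y$ at two points at least $2M$ apart. Therefore, with an absolute constant $C$,

$$\max_J|x|+M\max_J|\nabla x|\le C\big((s/M)^{1/2}\|Ex\|_J+M^{3/2}\|\Delta x\|_J\big). \tag{11}$$

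First take $M=s$, and cover the grid by such windows so that no point lies in more than two. Then (11) gives $\|x\|^2=O(s^4)\|Ax\|^2$. Since $\|H\|\le1+16\alpha^2$, we have $\kappa=O(\alpha^2)$.

Next take $M=\lceil s\sqrt\alpha\rceil$, so that the right-hand side of (11) is at most $2CM^{3/2}\|Ax\|/\alpha$. If $2M\ge q$, then $\ell_0\le2M$. Otherwise let $i,f,g$ attain $\rho_{2M}$, with $\|f\|_V=\|g\|_V=1$ and $f^TVg\ge0$. Let $J$ consist of the blocks $i,\dots,i+2M-1$.

Choose a sequence $\chi$ equal to $-1$ on the blocks $\le i$, equal to $1$ on the blocks $\ge i+2M-1$, and following half a period of a cosine in between. Then $|\chi|\le1$, $|\nabla\chi|\le\pi/M$ and $|\Delta\chi|\le\pi^2/M^2$. Write $\chi x$ for the entrywise product. In the row of $\Delta$ centered at $a$,

$$(\Delta(\chi x))_a-\chi_a(\Delta x)_a=(\Delta\chi)_ax_{a-1}+(\chi_{a+1}-\chi_a)(x_{a+1}-x_{a-1}).$$

This vanishes unless the row involves only points of $J$. There it is $O(M^{-1/2}\|Ax\|/\alpha)$ by (11). Hence $\|\chi x\|_H\le C'\|x\|_H$ for all $x$, with an absolute constant $C'$.

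By duality the same bound holds in the norm $\|\cdot\|_V$. Since $\chi(g-f)=g+f$, we obtain

$$1+\rho_{2M}\le C'^2(1-\rho_{2M}).$$

Thus $\rho_{2M}$ is at most an absolute constant less than 1, and Lemma 1 b) gives $\ell_0=O(M)$.

b) Given $\mu\in[0,8/3]$, choose $\theta$ with $6\mu=16\sin^4(\theta/2)$, and put $x_a=\exp(\mathrm ia\theta)$. Except in the first two and last two rows, the entries of $(H-\mu D_{\mathrm J}^{-1})x$ have modulus at most $|1-\mu|\le5/3$, and the diagonal entries of $H$ are at least $6\alpha^2$. Therefore

$$\mathrm{dist}\big(\mu,\mathrm{spec}(D_{\mathrm J}H)\big)\le\frac{\|D_{\mathrm J}^{1/2}(H-\mu D_{\mathrm J}^{-1})x\|}{\|D_{\mathrm J}^{-1/2}x\|}\le\frac5{18\alpha^2}+O(n^{-1/2}).$$

For large $n$ this is at most $1/(3\alpha^2)$. Every point of the interval $[0,\,8/3+1/(3\alpha^2)]$ is then within $2/(3\alpha^2)$ of an eigenvalue in that interval.

Suppose that $\varphi$ has degree at most $t$, that $\varphi(0)=1$, and that $|\varphi|\le1/2$ on the spectrum. Let $U\ge1$ be the maximum of $|\varphi|$ on the interval. Markov's inequality gives $|\varphi'|\le3t^2U/4$ there. Hence $U\le1/2+t^2U/(2\alpha^2)$, which forces $t\ge\alpha$. QED

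By [3], no diagonal scaling of this pentadiagonal $H$ improves the condition number of $D_{\mathrm J}H$ by more than a factor 5. The gain in Theorem 5 thus comes from the distribution of the eigenvalues.

When every point is observed, the optimal convergence factor has a closed form.

**Theorem 6.**

Fix $\alpha>0$ and let $E=I$. Put $\sigma=\sqrt{1+16\alpha^2}$, the limit of $\mathrm{cond}(A)$ as $n\to\infty$. The family of these problems with even $n\ge4$ has the decay rate

$$\rho_*=\frac{\sqrt{(1+\sigma)/2}-1}{\sqrt{(1+\sigma)/2}+1}. \tag{12}$$

By Corollary 1, this is the optimal convergence factor for block diagonal $D$. On the other hand, for every $t$,

$$\liminf_{n\to\infty}e_t(H,D_{\mathrm J})\ge\left(\frac{\sigma-1}{\sigma+1}\right)^t. \tag{13}$$

**Proof**

We have $I\le H\le\sigma^2I$. The vectors $\exp(\mathrm ia\theta)$ show, as above, that the spectrum of $H$ becomes dense in $[1,\sigma^2]$, and that the spectrum of $D_{\mathrm J}H$ becomes dense in this interval divided by $1+6\alpha^2$. The minimizing polynomials in (2) are bounded by 1 on the latter spectra, so their coefficients stay bounded. Passing to a subsequence and using the extremal property of Chebyshev polynomials gives (13).

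Let $\hat H$ be the doubly infinite Toeplitz matrix with symbol

$$\psi(z)=1+\alpha^2(z-2+z^{-1})^2,$$

and put $\hat V=\hat H^{-1}$. For blocks $a$ and $c=a+\ell$ with $\ell\ge2$, let $S$ be the Schur complement of $H$ on these two blocks. Its off-diagonal block $S_{ac}$ depends only on the rows of $H$ strictly between $a$ and $c$. These rows agree with those of $\hat H$, so $S_{ac}$ is the same for $H$ and $\hat H$.

Now $V_{ac}=-S_{aa}^{-1}S_{ac}V_{cc}$, and the matrices $S_{aa}^{-1}$, $V_{aa}$ and $V_{cc}$ lie between $\sigma^{-2}I$ and $I$. The same holds for $\hat H$. By Lemma 1 a), $\bar\rho_\ell$ and $\|\hat V_{0\ell}\|$ therefore agree up to factors depending only on $\alpha$.

The entries of the block $\hat V_{0\ell}$ are the Laurent coefficients of $1/\psi$ with indices $2\ell-1$, $2\ell$ and $2\ell+1$. By the Cauchy–Hadamard formula, $\rho_*=\zeta^2$, where $\zeta$ is the common modulus of the two zeros of $\psi$ in the unit disk. These zeros satisfy $z+z^{-1}=2\pm\mathrm i/\alpha$, so

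$$\zeta+\zeta^{-1}=\frac{|z+z^{-1}-2|+|z+z^{-1}+2|}2=\frac{1+\sigma}{2\alpha}.$$

Since $16\alpha^2=\sigma^2-1$, we obtain

$$(\zeta^{-1}+\zeta)^2=\frac{4(\sigma+1)}{\sigma-1},\qquad(\zeta^{-1}-\zeta)^2=\frac8{\sigma-1}.$$

Thus $(1+\zeta^2)/(1-\zeta^2)=\sqrt{(1+\sigma)/2}$, which is (12). QED

Table 1 evaluates the two formulas.

Table 1 Convergence factors per step for $E=I$.

| $\alpha$ | 0.2 | 1 | 10 | 100 |
|---|---|---|---|---|
| Jacobi scaling, lower bound (13) | 0.123 | 0.610 | 0.951 | 0.995 |
| Optimal $2\times2$ blocks, (12) | 0.033 | 0.231 | 0.638 | 0.868 |

For large $\alpha$ we have $\ln(1/\rho_*)\sim\sqrt{2/\alpha}$. For fixed $h$, every $h$-local method therefore needs at least a constant times $\sqrt\alpha\log(1/\delta)$ steps on this family. So the block diagonal bound of Theorem 5 has the optimal order, and the diagonal bound does too when $\delta\le1/\alpha$.

## 6. Conclusion

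For least squares problems with a block tridiagonal normal matrix, we have determined how far CR-LS(k) can be improved by a matrix $D$ of given bandwidth. The limit is set by the correlations in the variance matrix, and it is approached with a symmetric $D$ and $k=1$. For bounded block size, a column scaling comes within a logarithmic factor of the block diagonal limit, and this factor is sometimes necessary.

Our matrices $D$ are obtained from Schur complements and a fixed point theorem, and we do not propose them as a replacement for a banded direct solver. Corollary 2 limits their range and allows small changes in the eigenvalues, but it is not a rounding error analysis of the iteration. We leave open whether comparable scalings can be found from products with $A$ and $A^T$ alone, and whether a diagonal scaling gives a similar gain in fitting surfaces.
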